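# INEXACT SQP WITH MINRES STEPS FOR RANK-DEFICIENT CONSTRAINTS SATISFYING AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact sequential quadratic programming (SQP) method of Byrd, Curtis, and Nocedal, whose convergence theorem assumes uniformly full rank Jacobians and bounded multipliers. We take each step to be the first acceptable iterate of MINRES, applied to the unregularized primal-dual system from a specified starting vector. The rank assumption can then be replaced by an error bound near the feasible set and approximate solvability of the linearized constraints away from it. We retain the usual smoothness and boundedness conditions on the problem, and require bounded Hessian approximations that satisfy a convexity condition. We prove that the multipliers and the penalty parameter stay bounded, that the optimality error tends to zero, and that $O(\varepsilon^{-2}\log(1/\varepsilon))$ matrix-vector products suffice to bring it below $\varepsilon$. For analytic problems with bounded primal iterates, the whole primal-dual sequence converges. An example shows that, under the same assumptions, exact SQP steps can converge to a point that is not first-order optimal.

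**Key words.** constrained optimization, sequential quadratic programming, inexact linear system solvers, MINRES, rank deficiency, error bounds

**AMS subject classifications.** 49M37, 65F10, 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are continuously differentiable. We are interested in large problems whose constraints may be redundant. The constraint Jacobian may lose rank, its rank may vary near a solution, and we allow $t>n$.

Byrd, Curtis, and Nocedal [6] gave two tests that decide when an iterative solver for the SQP system may be stopped. Their main result [6, Theorem 4.10] states that the first-order optimality error tends to zero. It assumes that the Jacobians have uniformly full row rank and that the multiplier estimates are bounded. The authors describe both assumptions as strong, and they raise the question of how inexact SQP behaves near singular Jacobians.

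We show that their algorithm needs neither assumption when its steps are computed by MINRES [16] from a suitable starting vector. Near the feasible set it suffices that the distance to feasibility be bounded by a multiple of $\|c(x)\|$. This error bound, also called the metric subregularity constraint qualification [10], is weaker than full rank and weaker than constant rank. Away from the feasible set we ask that the linearized constraints be solvable to somewhat better than the accuracy required by the second test. The remaining assumptions are those of [6], with the curvature condition written in a form that does not refer to rank. We prove that the multipliers and the penalty parameter are bounded. We also strengthen the limit in [6] to a summability estimate, a bound on the work and, for analytic problems with bounded primal iterates, convergence of the iterates.

These conclusions cannot be deduced from the termination tests alone. Exact solutions of the SQP system pass the tests, and we give an example in which they lead to a nonoptimal point. The proof must show that MINRES passes a test before the small singular values of the Jacobian spoil its iterates.

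Several lines of work have extended [6]. Byrd, Curtis, and Nocedal [7] treat nonconvexity. With full rank Jacobians, Berahas, Bollapragada, and Zhou [3] and Smee and Roosta [19] obtain $O(\varepsilon^{-2})$ iteration bounds for inexact methods, and Dimou and O'Neill [9] obtain $O(\varepsilon^{-3/2})$ using cubic subproblems. The closest work is that of Curtis, Nocedal, and Wächter [8], who handle rank deficiency through a separate trust region subproblem for a normal step. Their approach is developed further by Berahas, Curtis, O'Neill, and Robinson [4], Berahas, Shi, and Zhou [5], and O'Neill and Tang [14]. Without full rank, these analyses give stationarity of the Lagrangian on the condition that the penalty parameter stabilizes. We prove that it stabilizes, and our multiplier bound makes every limit point first-order optimal. Degeneracy can also be handled by changing the subproblem, as in penalty methods and the regularized methods of Wright [20] and Arreckx and Orban [2]. We use neither regularization nor step decomposition, and we know of no earlier global result of this kind for the unmodified primal-dual system.

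Our linear algebra estimates build on the regularization theory of Nemirovskii [13] and Hanke [11] for conjugate gradient type methods. That a truncated Krylov solver can succeed where an exact solver fails was shown by Rebjock and Boumal [17], in a local analysis of unconstrained trust region methods.

In §2 we recall the SQP framework. Section 3 specifies the step computation and proves the required properties of MINRES. The global analysis is in §4. In §5 we derive its hypotheses from the error bound and present the example, and §6 contains closing remarks.

## 2. Outline of the Algorithm

Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $x$ is *first-order optimal* if, for some $\lambda$,
$$
F(x,\lambda)\triangleq\nabla\mathcal L(x,\lambda)=\begin{bmatrix}g(x)+A(x)^T\lambda\\ c(x)\end{bmatrix}=0 .
$$
Given an iterate $(x_k,\lambda_k)$ and a symmetric Hessian approximation $W_k$, a step $(d,\delta)$ has residuals $(\rho,r)$ defined by
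$$
K_k\begin{bmatrix}d\\ \delta\end{bmatrix}=-F_k+\begin{bmatrix}\rho\\ r\end{bmatrix},\qquad
K_k\triangleq\begin{bmatrix}W_k&A_k^T\\ A_k&0\end{bmatrix}.\tag{2.1}
$$
Progress is measured by the merit function $\phi(x;\pi)=f(x)+\pi\|c(x)\|$. Once a step $(d_k,\delta_k)$ and a penalty parameter $\pi_k$ have been chosen, $\alpha_k$ is the first number in $\{1,\frac12,\frac14,\dots\}$ such that
$$
\phi(x_k+\alpha_kd_k;\pi_k)\le\phi(x_k;\pi_k)+\eta\alpha_kD_k,\qquad
D_k\triangleq g_k^Td_k-\pi_k(\|c_k\|-\|r_k\|).\tag{2.2}
$$

*Notation.* Norms are Euclidean, $A^\dagger$ is the pseudoinverse, and a subscript $k$ indicates evaluation at the $k$th iterate. We omit it in arguments about a single iteration. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le CY$ for a constant $C>0$. Unless stated otherwise, $C$ depends only on the algorithm parameters, the initial values, and the constants in Assumptions 4.1. In particular, it has no further dependence on $k$, $n$, or $t$.

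## 3. Step Computation and Selection

### 3.1. Step Acceptance Conditions

The tests and the penalty update are taken from [6]. They use the model reduction
$$
\Delta m_k(d;\pi)\triangleq-g_k^Td-\max\{\tfrac12d^TW_kd,0\}+\pi(\|c_k\|-\|r\|).
$$

**Termination Test I.** *The step satisfies*
$$
\Delta m_k(d;\pi_{k-1})\ge\sigma\pi_{k-1}\max\{\|c_k\|,\|r\|-\|c_k\|\}
\quad\text{and}\quad\|(\rho,r)\|\le\kappa\|F_k\|.
$$

**Termination Test II.** *The step satisfies $\|r\|\le\epsilon_k\|c_k\|$ and $\|\rho\|\le\beta\|c_k\|$.*

In particular, Test II holds whenever
$$
\|(\rho,r)\|\le\Delta_k\triangleq\min\{\epsilon_k,\beta\}\|c_k\|.\tag{3.1}
$$
For a step that satisfies Test II with $c_k\neq0$, let
$$
\pi_k^{trial}\triangleq\frac{g_k^Td_k+\max\{\frac12d_k^TW_kd_k,0\}}{(1-\tau)(\|c_k\|-\|r_k\|)}.
$$

The framework of [6] leaves the linear solver and its starting vector open. We start MINRES from $(d,\delta)=(0,-\xi_k\lambda_k)$, where, for an arbitrary fixed $\zeta>0$,
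$$
\xi_k\triangleq\begin{cases}\zeta\|F_k\|&\text{if }\zeta^2\|F_k\|^2(1+\|\lambda_k\|)\le1,\\ 1&\text{otherwise.}\end{cases}\tag{3.2}
$$
Thus $0\le\xi_k\le1$, and the solver starts from the shrunken multiplier $\hat\lambda_k\triangleq(1-\xi_k)\lambda_k$. Equivalently, MINRES is applied from $z_0=0$ to
$$
K_kz=b_k,\qquad b_k\triangleq-F(x_k,\hat\lambda_k).\tag{3.3}
$$
Its $j$th iterate $z_j=(d,y)$ minimizes the norm of $e_j\triangleq b_k-K_kz_j$ over
$$
\mathcal K_j=\operatorname{span}\{b_k,K_kb_k,\dots,K_k^{j-1}b_k\}.
$$
We call $z_j$ a *candidate*. It represents the step $(d,\,y-\xi_k\lambda_k)$, with residuals $(\rho,r)=-e_j$ and multiplier $\lambda^+=\hat\lambda_k+y$. In exact arithmetic GMRES, the solver used in [6], produces the same candidates.

**Algorithm A: Inexact SQP with MINRES steps**

Choose $0<\kappa,\sigma,\tau,\eta<1$, positive $\beta,\zeta,\pi_{-1}$, and $(x_0,\lambda_0)$. For $k=0,1,\dots$, while $F_k\ne0$:

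1. Choose $W_k$ and $\epsilon_k\in(0,1)$.
2. Let $(d_k,\delta_k)$ be the step given by the first candidate that satisfies Test I or II.
3. If Test II holds, $c_k\ne0$, and $\pi_{k-1}<\pi_k^{trial}$, set $\pi_k=\pi_k^{trial}+10^{-4}$. Otherwise set $\pi_k=\pi_{k-1}$.
4. Find $\alpha_k$ by (2.2), and set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$.

With constant $\epsilon_k$, this is an instance of Algorithm A of [6]. A variable $\epsilon_k$ is needed only in Corollary 5.1(ii).

### 3.2. Well-posedness of the Algorithm

Suppose that $W_k+\nu A_k^TA_k$ is positive definite for some $\nu>0$. Then the null space of $K_k$ is $\{0\}\times\operatorname{null}(A_k^T)$, so the least-squares residual of (3.3) has norm $\operatorname{dist}(c_k,\operatorname{range}A_k)$. MINRES attains this residual in finitely many iterations. Hence Step 2 terminates if $c_k=0$ or $\operatorname{dist}(c_k,\operatorname{range}A_k)<\Delta_k$.

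If Test II holds with $c_k=0$, the step is exact and $-g_k^Td_k=d_k^TW_kd_k\ge0$, so Test I holds too. If Test II holds with $c_k\neq0$, Step 3 gives $\Delta m_k(d_k;\pi_k)\ge\tau(1-\epsilon_k)\pi_k\|c_k\|$. Therefore, with $\sigma_k=\min\{\sigma,\tau(1-\epsilon_k)\}$, every accepted step satisfies
$$
-D_k\ge\max\{\tfrac12d_k^TW_kd_k,0\}+\sigma_k\pi_k\max\{\|c_k\|,\|r_k\|-\|c_k\|\}.\tag{3.4}
$$
If $D_k=0$, this forces $A_kd_k=0$ and then $d_k=0$, so $\alpha_k=1$ is accepted. Otherwise $D_k<0$, and the line search terminates because
$$
\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)+\alpha D_k+o(\alpha).
$$

### 3.3. Properties of the MINRES Iterates

Loss of rank can move eigenvalues of $K_k$ toward zero only from the negative side. This is a variant of a bound of Rusten and Winther [18].

**Lemma 3.1.** *If $W+\nu A^TA\succeq\mu I$ with $\mu,\nu>0$, then the matrix $K$ in (2.1) has no eigenvalue in $(0,\gamma)$, where $\gamma=\min\{\mu,1/\nu\}$.*

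*Proof.* Let $(u,w)$ be an eigenvector with eigenvalue $0<s\le1/\nu$. Then $w=Au/s$, so $u\ne0$, and
$$
s\|u\|^2=u^TWu+\|Au\|^2/s\ge\mu\|u\|^2.\qquad∎
$$

The next lemma compares the MINRES iterates with an arbitrary approximate solution. Its constant does not depend on how close the negative eigenvalues are to zero. Step 3 of the proof adapts an argument from the semidefinite theory [11, 13].

**Lemma 3.2.** *Let $K$ be symmetric with spectrum in $[-M,0]\cup[\gamma,M]$, where $0<\gamma\le M$. Suppose that*
$$
\|b-Kz^*\|\le\theta\Delta
$$
*for some $z^*$, $\Delta\ge0$, and $0<\theta<1$. Apply MINRES to $Kz=b$ from $z_0=0$. Then there is a first index $J$ with $\|e_J\|\le\Delta$, and for all $j\le J$,*
$$
\|z_j\|\le C\|z^*\|,\qquad j^2\Delta\le C\|z^*\|,\qquad z_j^Te_j\le\frac j\gamma\|e_j\|^2,\tag{3.5}
$$
*where $C$ depends only on $M$, $\gamma$, and $\theta$.*

*Proof.* The index $J$ exists because MINRES attains the least-squares residual. The case $j=0$ is trivial, so fix $1\le j\le J$ and put
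$$
\bar\Delta=\|e_{j-1}\|>\Delta,\qquad R=\|z^*\|,\qquad Q=R/\bar\Delta,\qquad\theta_1=\tfrac12(1+\theta).
$$
In this proof constants depend only on $M,\gamma,\theta$, and $E_\ell$ denotes the spectral projector of $K$ for $[-\ell,\ell]$. Splitting $b=(b-Kz^*)+Kz^*$ gives, for any function $\psi$,
$$
\|\psi(K)b\|\le\theta\bar\Delta\max|\psi(s)|+R\max|s\psi(s)|,\tag{3.6}
$$
with maxima over the spectrum. Taking $\psi=1$ and using $\bar\Delta\le\|b\|$ shows that $Q\gtrsim1$.

*Step 1: the iteration count.* Let $m=\lceil j/2\rceil$. The identity
$$
P(\sin^2\varphi)=\frac{\sin^2(m\varphi)}{m^2\sin^2\varphi}
$$
defines a polynomial of degree $m-1$. It satisfies $P(0)=1$, and $0\le P(u)\le1$ and $uP(u)\le m^{-2}$ on $[0,1]$. On the spectrum, $u(s)=s(s-\gamma/2)/(2M^2)$ satisfies $\gamma|s|/(4M^2)\le u(s)\le1$. The polynomial $P(u(s))$ has degree at most $j-1$ and value one at zero. Residual minimality and (3.6) give
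$$
\bar\Delta\le\theta\bar\Delta+\frac{4M^2R}{\gamma m^2}.
$$
Thus $j^2\lesssim Q$, which proves the second inequality in (3.5).

*Step 2: the residual polynomials.* Suppose $Kq(K)b=0$ for a nonzero polynomial $q$ of degree less than $j$. Then $b$ involves at most $j-1$ distinct nonzero eigenvalues, so $e_{j-1}$ is the least-squares residual. This contradicts $\bar\Delta>\|b-Kz^*\|$. Hence $\dim\mathcal K_j=j$ and $K$ is injective on $\mathcal K_j$.

For $1\le i\le j$, write $e_i=p_i(K)b$ with $\deg p_i\le i$ and $p_i(0)=1$. Since $e_i\perp K\mathcal K_i$,
$$
e_i^Tq(K)b=q(0)\|e_i\|^2\qquad\text{whenever }\deg q\le i.\tag{3.7}
$$
We next recall the description of $p_i$ by harmonic Ritz values [15]. Identify $\mathcal K_i$ with the polynomials of degree less than $i$, and let $H$ map $q$ to $(q-q(0)p_i)/s$. In the monomial basis $H$ is a companion matrix, with $\det(I-sH)=p_i(s)$. Also,
$$
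(KHw)^T(Kw')=w^TKw'\qquad\text{for }w,w'\in\mathcal K_i .
$$
Thus $H$ is self-adjoint for the inner product $(Kw)^T(Kw')$, with Rayleigh quotient $w^TKw/\|Kw\|^2\le1/\gamma$. Its eigenvalues give the factorization
$$
p_i(s)=\prod_{l=1}^i(1-a_l^{(i)}s),\qquad a_1^{(i)}\le\dots\le a_i^{(i)}\le1/\gamma .
$$
The spaces are nested and the Rayleigh quotient does not depend on $i$, so Cauchy interlacing gives $a_l^{(j-1)}\le a_{l+1}^{(j)}$.

Taking $i=j$ and $q=(1-p_j)/s$ in (3.7) yields $z_j^Te_j=\|e_j\|^2\sum_la_l^{(j)}$. This proves the third inequality in (3.5).

Let $S_i^+$ and $S_i^-$ be the sums of $|a_l^{(i)}|$ over the positive and the negative eigenvalues, with $S_0^\pm=0$. Step 1 gives $S_i^+\le j/\gamma\lesssim Q$.

*Step 3: $S_{j-1}^-\lesssim Q$.* We may assume $j\ge2$. Write $p=p_{j-1}$, $a_1=a_1^{(j-1)}$, and $S=S_{j-1}^--2S_{j-1}^+$. Define $T>0$ by $1/(1+T\gamma)=1-\theta_1^2$. If $a_1\ge-T$, then $S_{j-1}^-\le jT\lesssim Q$. The claim is also immediate if $S\le0$.

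In the remaining case let $q=p/(1-a_1s)$, and consider three ranges of $s$.

- For $s<1/a_1$, we have $pq=(1-a_1s)q^2\le0$.
- For $1/a_1\le s\le0$, each factor $1-a_ls$ of $p$ lies in $[0,\exp(a_l|s|)]$. Since $|a_1|\le S_{j-1}^-$, this gives $pq\le\exp(-S|s|)$.
- For $s\ge\gamma$, we have $pq\le(1-\theta_1^2)p^2$.

By (3.7), $\bar\Delta^2=b^Tp(K)q(K)b$. The three bounds and (3.6) now give
$$
\theta_1\bar\Delta\le\|\exp(-S|K|/2)\,b\|\le\theta\bar\Delta+R/S .
$$
Hence $S\lesssim Q$, and the claim follows.

*Step 4: $S_j^-\lesssim Q$.* Now write $a_l=a_l^{(j)}$. Interlacing gives
$$
\sum_{l\ge2}|a_l|\le S_{j-1}^-+S_j^+\le C_0Q,
$$
so it remains to bound $|a_1|$ when $a_1<0$. Let $q=p_j/(1-a_1s)$ and $w=q(K)b$. Residual minimality gives $\|w\|\ge\bar\Delta$. The decomposition $w=e_j+a_1Kw$ is orthogonal, so $|a_1|\|Kw\|\le\|w\|$.

Choose a constant $\ell_0>0$ with $\exp(C_0\ell_0)(\theta+\ell_0)\le\theta_1$, and set $\ell=\ell_0/Q$. By (3.6), $\|E_\ell w\|\le\theta_1\bar\Delta\le\theta_1\|w\|$. Therefore
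$$
(1-\theta_1)\|w\|\le\|(I-E_\ell)w\|\le\frac{\|Kw\|}{\ell}\le\frac{\|w\|}{\ell|a_1|},
$$
and $|a_1|\lesssim Q$.

*Step 5: the iterate.* We have shown that $\sum_l|a_l|\le C_1Q$. Set $\ell=1/(C_1Q)$. For $|s|\le\ell$,
$$
|1-p_j(s)|\le\exp(|s|/\ell)-1\le2|s|/\ell .
$$
Hence (3.6) gives $\|E_\ell z_j\|\le2\bar\Delta/\ell+2R\lesssim R$. Finally,
$$
\|(I-E_\ell)(z_j-z^*)\|\le\|K(z_j-z^*)\|/\ell\le2\bar\Delta/\ell\lesssim R.
$$
This proves the first inequality in (3.5). ∎

## 4. Global Analysis

If the algorithm stops, it has found a first-order optimal point, so we consider infinite runs. We make the following assumptions.

**Assumptions 4.1.** *The sequence $\{\epsilon_k\}$ lies in a compact subinterval of $(0,1)$, and there are constants $\mu,\nu,\omega>0$ and $0<\theta<1$ such that the following hold.*

*(a) The sequence $\{f_k\}$ is bounded below, and $\{g_k\}$, $\{c_k\}$, and $\{A_k\}$ are bounded. The functions $g$ and $A$ are Lipschitz continuous on a convex set containing all $x_k$ and $x_k+d_k$.*

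*(b) The sequence $\{W_k\}$ is bounded, and $W_k+\nu A_k^TA_k\succeq\mu I$.*

*(c) For each $k$ there is a vector $v_k$ with*
$$
\|v_k\|\le\omega\|c_k\|,\qquad\|c_k+A_kv_k\|\le\min\{\theta\Delta_k,\ \omega\|c_k\|^2\}.
$$

*(d) For each $k$ there is a matrix $\bar A_k$, of any rank, with*
$$
\|A_k-\bar A_k\|\le\omega\|c_k\|,\qquad\|\bar A_k^\dagger\|\le\omega .
$$

Neither $v_k$ nor $\bar A_k$ is computed. Under the uniform full rank assumption of [6], parts (c) and (d) hold with $v_k=-A_k^\dagger c_k$ and $\bar A_k=A_k$. In that setting the inequality in (b) is equivalent, up to the value of $\mu$, to the assumption in [6] that $W_k$ is uniformly positive definite on the null space of $A_k$. In §5 we obtain (c) and (d) without full rank.

By Lemma 3.1, Lemma 3.2 applies to every $K_k$ with the same $M$ and $\gamma$. We also record two consequences of (3.2):
$$
\|c_k\|\le\|b_k\|\lesssim\xi_k,\qquad\|\hat\lambda_k\|\|b_k\|\lesssim\|\lambda_k\|^{1/2}.\tag{4.1}
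$$
The first follows from $-b_k=(1-\xi_k)F_k+\xi_k(g_k,c_k)$. For the second, note that either $\hat\lambda_k=0$ or $\xi_k^2\|\lambda_k\|\le1$.

We begin by constructing the approximate solutions to be used in Lemma 3.2. As before, $\theta_1=(1+\theta)/2$.

**Lemma 4.2.** *Let $b=-(h,c_k)$, with $h\in\mathbb R^n$ arbitrary.*

*(i) If $c_k\ne0$, there is $z^*$ with $\|z^*\|\lesssim\|b\|^2/\|c_k\|$ and $\|b-K_kz^*\|\le\theta_1\Delta_k$.*

*(ii) There is $z^*$ with $\|z^*\|\lesssim\|b\|$ and $\|b-K_kz^*\|\lesssim\|c_k\|\|b\|$. In particular, there is a constant $\bar b>0$ such that this residual is at most $\theta\Delta_k$ whenever $\|b\|\le\bar b$ or $c_k=0$.*

*Proof.* Put $h'=h+Wv$, so that $\|h'\|\lesssim\|b\|$.

(i) For $a\ge2\nu$, let $u$ solve $(W+aA^TA)u=-h'$, and set $z^*=(v+u,\,aAu)$. Then $Kz^*-b=(0,\,c+Av+Au)$, and
$$
\mu\|u\|^2+\tfrac a2\|Au\|^2\le\|h'\|\|u\|.
$$
Thus $\|u\|\lesssim\|b\|$ and $\|Au\|\lesssim\|b\|/\sqrt a$. Take $a$ to be a sufficiently large constant multiple of $\|b\|^2/\|c\|^2\ge1$. Then $\|Au\|\le(\theta_1-\theta)\Delta_k$, and both claims follow.

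(ii) If $\nu\omega^2\|c\|^2>\mu/2$, take $z^*=0$. Otherwise Assumptions 4.1(b) and (d) give $u^TWu\ge\frac\mu2\|u\|^2$ on $\operatorname{null}(\bar A)$. Let $u$ minimize $h'^Tu+\frac12u^TWu$ on this subspace, and let $y=-(\bar A^T)^\dagger(h'+Wu)$. Then $\|u\|+\|y\|\lesssim\|b\|$ and $h'+Wu+\bar A^Ty=0$. For $z^*=(v+u,y)$,
$$
Kz^*-b=\big((A-\bar A)^Ty,\ c+Av+(A-\bar A)u\big),
$$
which has norm $\lesssim\|c\|\|b\|$. ∎

Combining Lemmas 3.2 and 4.2(i) with (3.1), we find that if $c_k\neq 0$, every candidate up to and including the accepted one satisfies
$$
\|z_j\|\lesssim\frac{\|b_k\|^2}{\|c_k\|},\qquad j\lesssim\frac{\|b_k\|}{\|c_k\|}.\tag{4.2}
$$
These bounds deteriorate near the feasible set, but they suffice to control the penalty parameter in terms of the multipliers.

**Lemma 4.3.** *If the accepted step satisfies Test II and $c_k\ne0$, then $\pi_k^{trial}\lesssim1+\|\lambda_k\|^{1/2}$.*

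*Proof.* Let $z_j=(d,y)$ be the accepted candidate and $h=g+A^T\hat\lambda$. Test II gives $\|e_j\|\lesssim\|c\|$ and $\|Ad\|\le2\|c\|$. The third inequality in (3.5) and (4.2) yield
$$
-d^T\rho-y^Tr\lesssim\|b\|\|c\|.\tag{4.3}
$$
Multiplying $h+Wd+A^Ty=\rho$ by $d-v$ gives
$$
(h+Wd)^T(d-v)=\rho^T(d-v)-y^Tr+y^T(c+Av).
$$
By (4.2) and Assumption 4.1(c), the last term is $\lesssim\|b\|^2\|c\|\lesssim\|b\|\|c\|$. Using (4.3) and $\|v\|+\|\rho\|\lesssim\|c\|\le\|b\|$, we obtain
$$
h^Td+d^T(W+\nu A^TA)d\lesssim\|c\|(\|d\|+\|b\|).\tag{4.4}
$$
It follows that $\mu\|d\|^2\lesssim\|b\|\|d\|+\|b\|^2$, so $\|d\|\lesssim\|b\|$. The quadratic form in (4.4) is at least $\max\{\frac12d^TWd,0\}$. Hence
$$
h^Td+\max\{\tfrac12d^TWd,0\}\lesssim\|c\|.\tag{4.5}
$$

It remains to estimate $g^Td-h^Td=-\hat\lambda^TAd$. Let $\lambda'$ be the projection of $\hat\lambda$ onto $\operatorname{range}(\bar A)$. Since $A^T\hat\lambda=h-g$ is bounded,
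$$
\|\lambda'\|\le\omega\|\bar A^T\hat\lambda\|\lesssim1+\|c\|\|\hat\lambda\|.
$$
Consequently,
$$
|\hat\lambda^TAd|=|\lambda'^TAd+(\hat\lambda-\lambda')^T(A-\bar A)d|\lesssim\|c\|(1+\|\hat\lambda\|\|b\|).
$$
The result follows from (4.1), (4.5), and $\|c\|-\|r\|\gtrsim\|c\|$. ∎

We next show that a bounded candidate with a small residual can be rejected only near first-order optimality.

**Lemma 4.4.** *Suppose a candidate with residual $e$ satisfies neither test, and $\|d\|+\|\lambda^+\|\le B$. Then, with constants that may depend on $B$, we have $\|c_k\|\lesssim\|e\|$, and*
$$
\|F_k\|\lesssim\|e\|\qquad\text{or}\qquad\|F(x_k,\lambda^+)\|^2\lesssim\pi_{k-1}\|e\|.
$$

*Proof.* Failure of Test II gives $\|e\|>\Delta_k$. Hence $\|c\|+\|Ad\|\lesssim\|e\|\le\|b\|\lesssim1$. If $\|e\|>\kappa\|F_k\|$, the first alternative holds. Otherwise the model reduction inequality in Test I fails, so
$$
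-g^Td-\max\{\tfrac12d^TWd,0\}\lesssim\pi_{k-1}\|e\|.
$$
Now $-g^Td=d^TWd+(\lambda^+)^TAd-\rho^Td$, and Assumption 4.1(b) gives
$$
d^TWd-\max\{\tfrac12d^TWd,0\}\ge\tfrac\mu2\|d\|^2-\nu\|Ad\|^2.
$$
Since $\pi_{k-1}\ge\pi_{-1}$, we conclude that $\|d\|^2\lesssim\pi_{k-1}\|e\|$. The second alternative follows from $F(x_k,\lambda^+)=(\rho-Wd,\,c)$. ∎

The bound on the penalty parameter depends on the multipliers, while the stopping index of MINRES depends on the penalty parameter. The square root in Lemma 4.3 allows us to bound both by induction.

**Lemma 4.5.** *We have $\|\lambda_k\|\lesssim1$ and $\pi_k\lesssim1$, and $\{\pi_k\}$ is eventually constant. Every candidate up to the accepted one satisfies $\|z_j\|\lesssim\xi_k$, and*
$$
\|(d_k,\delta_k)\|\lesssim\|F_k\|\lesssim1.\tag{4.6}
$$

*Proof.* Let $\Lambda\ge\max\{1,\|\lambda_0\|\}$, and suppose that $\|\lambda_i\|\le\Lambda$ for $i\le k$. Until $\Lambda$ is fixed below, all constants are independent of it. Lemma 4.3 gives $\pi_{k-1}\lesssim\Lambda^{1/2}$. We claim that, if $\Lambda$ exceeds a suitable constant, every candidate up to the accepted one satisfies
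$$
\|z_j\|\lesssim\xi_k\Lambda^{3/4}.\tag{4.7}
$$

*Case 1: $\|c\|\ge\Lambda^{-3/4}$.* The claim follows from (4.1) and (4.2).

*Case 2: $c=0$ or $\|b\|\le\bar b$.* Lemmas 4.2(ii) and 3.2, with $\Delta=\Delta_k$, give $\|z_j\|\lesssim\|b\|\lesssim\xi_k$.

*Case 3: $0<\|c\|<\Lambda^{-3/4}$ and $\|b\|>\bar b$.* Here $\xi_k\gtrsim1$ by (4.1), so it suffices to prove $\|z_j\|\lesssim1$. We have
$$
\|\hat\lambda\|\lesssim1,\qquad\|F_k\|\gtrsim\Lambda^{-1/2}.\tag{4.8}
$$
Indeed, in the first branch of (3.2), $\|\lambda_k\|\le\xi_k^{-2}$ and $\|F_k\|=\xi_k/\zeta$. In the second, $\hat\lambda=0$ and $\zeta^2\|F_k\|^2(1+\Lambda)>1$.

Apply Lemmas 4.2(ii) and 3.2 with $\Delta$ a sufficiently large constant multiple of $\|c\|$. They give an index $J'$ such that
$$
\|e_{J'}\|\lesssim\Lambda^{-3/4},\qquad\|z_j\|\lesssim1\quad\text{for }j\le J'.
$$
If a candidate has been accepted by index $J'$, the claim holds.

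Otherwise Lemma 4.4 applies to $z_{J'}=(d,y)$, with $B\lesssim1$. For large $\Lambda$, its first alternative contradicts (4.8). Hence
$$
b'\triangleq-F(x_k,\hat\lambda+y)=b-K(0,y)
$$
satisfies $\|b'\|^2\lesssim\Lambda^{1/2}\Lambda^{-3/4}$, and so $\|b'\|\le\bar b$ for large $\Lambda$. Lemma 4.2(ii) provides $z'$ with $\|z'\|\lesssim1$ and $\|b'-Kz'\|\le\theta\Delta_k$. Then $z^*=z'+(0,y)$ satisfies
$$
\|z^*\|\lesssim1,\qquad\|b-Kz^*\|\le\theta\Delta_k.
$$
A second application of Lemma 3.2 gives $\|z_j\|\lesssim1$ up to the first index at which (3.1) holds. This proves (4.7).

Now fix $\Lambda$ large enough that (4.7) holds and implies $\|z_j\|\le\xi_k\Lambda$. The accepted candidate then satisfies
$$
\|\lambda_k+\delta_k\|=\|\hat\lambda_k+y\|\le(1-\xi_k)\Lambda+\xi_k\Lambda=\Lambda.
$$
Since $0<\alpha_k\le1$, we get $\|\lambda_{k+1}\|\le\Lambda$, which completes the induction.

Lemma 4.3 now bounds $\{\pi_k\}$. Each increase is at least $10^{-4}$, so there are finitely many. Finally, (3.2) and $\|\lambda_k\|\le\Lambda$ imply $\xi_k\lesssim\|F_k\|$, which gives (4.6). ∎

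Note that the Lipschitz continuity in Assumption 4.1(a) has not yet been used. It enters in the line search analysis, which follows the pattern of [6] and does not depend on how the steps are computed.

**Lemma 4.6.** *Let the steps be arbitrary steps satisfying Test I or II, and suppose that $\{\pi_k\}$ is bounded. Then $D_k\to0$. With constants that may also depend on $\sup_k\pi_k$ and $\sup_k|D_k|$,*
$$
\alpha_k\gtrsim1,\qquad-D_k\gtrsim\|d_k\|^2+\|c_k\|,\qquad\sum_k(\|d_k\|^2+\|c_k\|)\lesssim1.\tag{4.9}
$$
*Moreover, there are constants $0<q<1$ and $C$ such that $G_k\triangleq g_k+A_k^T\lambda_k$ satisfies*
$$
\|G_{k+1}\|\le q\|G_k\|+C\big(\|c_k\|+(1+\|\lambda_{k+1}\|)\|d_k\|\big).\tag{4.10}
$$

*Proof.* Since $\|Ad\|\le\|c\|+\|r\|\le3\max\{\|c\|,\|r\|-\|c\|\}$, inequality (3.4) gives
$$
-D_k\gtrsim\max\{d^TWd,0\}+\|c\|+\|Ad\|.
$$
Assumption 4.1(b) then yields $\|d_k\|^2\lesssim|D_k|+|D_k|^2$. By Lipschitz continuity, for $0\le\alpha\le1$,
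$$
\phi(x_k+\alpha d_k;\pi_k)-\phi(x_k;\pi_k)\le\alpha D_k+C\alpha^2\|d_k\|^2.
$$
Backtracking therefore gives $\alpha_k\gtrsim1/(1+|D_k|)$.

Let $f_{low}$ be a lower bound for $\{f_k\}$, and put $\Psi_k=(f_k-f_{low})/\pi_{k-1}+\|c_k\|$. From (2.2) and $\pi_k\ge\pi_{k-1}$ alone,
$$
0\le\Psi_{k+1}\le\Psi_k-\eta\alpha_k|D_k|/\pi_k.\tag{4.11}
$$
Thus $\sum_k|D_k|/(1+|D_k|)<\infty$, so $D_k\to0$. The preceding inequalities now give (4.9).

For (4.10), the first block of (2.1) gives
$$
g_k+A_k^T\lambda_{k+1}=(1-\alpha_k)G_k+\alpha_k(\rho_k-W_kd_k).
$$
The left side differs from $G_{k+1}$ by at most $C(1+\|\lambda_{k+1}\|)\|d_k\|$. Either test implies $\|\rho_k\|\le\kappa\|G_k\|+(1+\beta)\|c_k\|$. Hence (4.10) holds with $q=1-(1-\kappa)\inf_k\alpha_k$. ∎

For Algorithm A, Lemma 4.5 gives $\pi_k\lesssim1$ and $|D_k|\le\|g_k\|\|d_k\|+\pi_k\|c_k\|\lesssim1$. The constants in Lemma 4.6 are therefore of the kind fixed in §2.

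The last lemma bounds the work in the linear solver.

**Lemma 4.7.** *There is a constant $0<q_1<1$ with the following property. If candidate $j$, with multiplier $\lambda^+$, is rejected in iteration $k$, then*
$$
\|c_k\|+m_j^2\lesssim q_1^{\,j},\qquad\text{where }m_j\triangleq\min\{\|F_k\|,\|F(x_k,\lambda^+)\|\}.
$$

*Proof.* Lemmas 4.4 and 4.5 give
$$
\|c\|+m_j^2\lesssim\|e_j\|\lesssim1.\tag{4.12}
$$
Let $\bar c>0$ and $0<\gamma'<\gamma$ be small constants. If $\|c\|\ge\bar c$, then $j\lesssim1$ by (4.2), and the result follows. Suppose that $\|c\|<\bar c$.

Let $(u,w)$ be a unit eigenvector of $K$ with eigenvalue $s\in[-\gamma',0]$. From $Wu+A^Tw=su$ and $Au=sw$ we get
$$
u^TWu=s(\|u\|^2-\|w\|^2)\le|s|.
$$
Assumption 4.1(b) then gives $\|u\|\lesssim|s|^{1/2}$, and hence $\|A^Tw\|\lesssim|s|^{1/2}$. The projection $w'$ of $w$ onto $\operatorname{range}(\bar A)$ has norm $\lesssim|s|^{1/2}+\|c\|$, which is at most $\frac12$ if $\gamma'$ and $\bar c$ are small. Therefore
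$$
\tfrac34|s|\le|s|\|w-w'\|^2=|(w-w')^T(A-\bar A)u|\lesssim\|c\||s|^{1/2}.
$$
It follows that the spectral projector $E$ of $K$ for $[-\gamma',\gamma']$ satisfies $\|KE\|\lesssim\|c\|^2$.

Let $\lambda\in\{\lambda_k,\lambda^+\}$ attain $m_j$, and put $b'=-F(x_k,\lambda)=b-K(0,\lambda-\hat\lambda)$. Let $z'$ be given by Lemma 4.2(ii) for $b'$. Since $\|c\|\le m_j\lesssim1$,
$$
\|Eb\|\le\|b'-Kz'\|+\|KE\|(\|z'\|+\|\lambda-\hat\lambda\|)\lesssim\|c\|m_j .
$$
Comparing MINRES with the residual polynomial $(1-s^2/M^2)^{\lfloor j/2\rfloor}$ gives
$$
\|e_j\|\lesssim q_1^{\,j}+\|c\|m_j,\qquad q_1=(1-\gamma'^2/M^2)^{1/2}.
$$
Insert this in (4.12). Since $\|c\|m_j\le\bar c^{1/2}(\|c\|+m_j^2)$, the last term is absorbed into the left side when $\bar c$ is small. ∎

We can now prove the main result. For tolerances $\epsilon_{opt},\epsilon_{feas}\in(0,1)$, consider the stopping condition
$$
\|g(x)+A(x)^T\lambda\|\le\epsilon_{opt},\qquad\|c(x)\|\le\epsilon_{feas},\tag{4.13}
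$$
and let $N=\epsilon_{opt}^{-2}+\epsilon_{feas}^{-1}$.

**Theorem 4.8.** *Under Assumptions 4.1, Algorithm A is well defined and has the following properties.*

*(i) The sequence $\{\lambda_k\}$ is bounded, and $\{\pi_k\}$ is eventually constant.*

*(ii) We have*
$$
\sum_{k=0}^\infty\big(\|g_k+A_k^T\lambda_k\|^2+\|c_k\|\big)\lesssim1.
$$
*In particular, $F_k\to0$, every limit point of $\{x_k\}$ is first-order optimal, and all but $O(N)$ iterates $(x_k,\lambda_k)$ satisfy (4.13).*

*(iii) A pair $(x_k,\lambda)$ satisfying (4.13), where $\lambda$ is $\lambda_k$ or the multiplier of a candidate, is generated within a total of $O(N\log N)$ products of the matrices $W_k$, $A_k$, and $A_k^T$ with vectors.*

*(iv) If, in addition, $f$ and $c$ are real analytic and $\{x_k\}$ is bounded, then $\sum_k\|(d_k,\delta_k)\|<\infty$, and $(x_k,\lambda_k)$ converges to a zero of $F$.*

*Proof.* Well-posedness follows from §3.2, and (i) is part of Lemma 4.5.

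By (i), (4.10), and the inequality $(qX+Y)^2\le qX^2+Y^2/(1-q)$,
$$
\|G_{k+1}\|^2\le q\|G_k\|^2+C(\|d_k\|^2+\|c_k\|).
$$
Summation gives
$$
\sum_{i\ge k}\|G_i\|^2\lesssim\|G_k\|^2+\sum_{i\ge k}(\|d_i\|^2+\|c_i\|).\tag{4.14}
$$
With $k=0$, this and (4.9) prove the estimate in (ii). The statement about limit points follows because $\{\lambda_k\}$ is bounded.

By Lemma 4.7, within $O(\log N)$ MINRES iterations either a step is accepted or a pair satisfying (4.13) is available. Generating and testing a candidate takes a fixed number of products. Together with (ii), this proves (iii).

For (iv) we adapt the argument of Absil, Mahony, and Andrews [1]; here constants may depend on the run. The Łojasiewicz inequality [12] states that near any point $\bar p$, a real analytic function $L$ satisfies
$$
|L(p)-L(\bar p)|^\vartheta\le C\|\nabla L(p)\|
$$
for some $C>0$ and $\vartheta\in[\frac12,1)$. For large $k$ the penalty parameter is constant, and $\phi_k=\phi(x_k;\pi_k)$ decreases to a limit $\phi_\infty$. Since $|\phi_k-\mathcal L_k|\le C\|c_k\|\to0$, the Lagrangian equals $\phi_\infty$ on the compact set of limit points of $\{(x_k,\lambda_k)\}$. A finite cover of this set gives a single $\vartheta$ such that $|\mathcal L_k-\phi_\infty|^\vartheta\le C\|F_k\|$ for all large $k$.

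Put $\Theta_k=(\|F_k\|^2+\|c_k\|)^{1/2}$ and $T_k=\sum_{i\ge k}\Theta_i^2$. For large $k$, (2.2), (4.9), and (4.14) give
$$
T_k\le C(\|F_k\|^2+\phi_k-\phi_\infty)\le C'(\Theta_k^2+\Theta_k^{1/\vartheta})\le2C'\Theta_k^{1/\vartheta}.
$$
By concavity,
$$
T_k^{1-\vartheta}-T_{k+1}^{1-\vartheta}\ge(1-\vartheta)T_k^{-\vartheta}\Theta_k^2\ge(1-\vartheta)(2C')^{-\vartheta}\Theta_k .
$$
Thus $\sum_k\Theta_k<\infty$, and (iv) follows from (4.6). ∎

## 5. Constraint Qualifications and an Example

Let $\mathcal F$ be the feasible set. We say that the *error bound* holds at $\bar x\in\mathcal F$ if, for some $\omega_0>0$,
$$
\operatorname{dist}(x,\mathcal F)\le\omega_0\|c(x)\|\qquad\text{for all $x$ near $\bar x$}.\tag{5.1}
$$
A point is *infeasible stationary* if $c(x)\ne0$ and $A(x)^Tc(x)=0$. When $A_k^Tc_k\ne0$, define the Cauchy step and its relative residual by
$$
v_k^C=-\frac{\|A_k^Tc_k\|^2}{\|A_kA_k^Tc_k\|^2}A_k^Tc_k,\qquad\chi_k=\frac{\|c_k+A_kv_k^C\|}{\|c_k\|}<1,
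$$
and set $\chi_k=0$ when $c_k=0$. In this section constants may depend on the run.

**Corollary 5.1.** *Let $f$ and $c$ be twice continuously differentiable. Suppose that $\{x_k\}$ is bounded, Assumption 4.1(b) holds, and the error bound holds at every feasible limit point of $\{x_k\}$. Let $0<\epsilon<1$. The conclusions of Theorem 4.8 hold in each of the following cases.*

*(i) $\epsilon_k\equiv\epsilon$, and every infeasible iterate and infeasible limit point $x$ satisfies*
$$
\operatorname{dist}(c(x),\operatorname{range}A(x))<\min\{\epsilon,\beta\}\|c(x)\|.
$$

*(ii) $\beta\ge1$, $\epsilon_k=\max\{\epsilon,\frac12(1+\chi_k)\}$, and no iterate or limit point is infeasible stationary.*

*Proof.* In both cases the algorithm is well defined by §3.2. We verify Assumptions 4.1.

We first show that $\|A(p)^\dagger\|\le\omega_0$ at any feasible $p$ near which (5.1) holds. Let $u$ be a unit vector in $\operatorname{range}(A(p)^T)$. For small $s>0$, let $p_s$ be a feasible point nearest to $p+su$. Then $\|p_s-p\|\le2s$ and $A(p)(p_s-p)=o(s)$, so $u^T(p_s-p)=o(s)$. Hence
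$$
s-o(s)\le\operatorname{dist}(p+su,\mathcal F)\le\omega_0s\|A(p)u\|+o(s),
$$
which gives $\|A(p)u\|\ge1/\omega_0$.

Cover the compact set of feasible limit points by finitely many small open balls. For $x_k$ in one of these balls, let $p$ be a nearest feasible point, and set $v_k=p-x_k$ and $\bar A_k=A(p)$. By (5.1), Taylor's theorem, and the preceding paragraph, there is a common $\omega$ for which Assumption 4.1(d) holds and
$$
\|v_k\|\le\omega\|c_k\|,\qquad\|c_k+A_kv_k\|\le\omega\|c_k\|^2.\tag{5.2}
$$
By compactness, for small $\bar c>0$ all iterates with $\|c_k\|\le\bar c$ lie in these balls, apart from finitely many feasible ones. For the latter take $v_k=0$ and $\bar A_k=A_k$, enlarging $\omega$ if necessary. After reducing $\bar c$, we also have $\|c_k+A_kv_k\|\le\frac12\Delta_k$ whenever $\|c_k\|\le\bar c$.

For $\|c_k\|>\bar c$, take $\bar A_k=0$. Since $\omega$ may be enlarged, it suffices to find bounded $v_k$ with $\|c_k+A_kv_k\|\le\theta\Delta_k$ for a fixed $\theta<1$. Let $X$ be the compact set of iterates and limit points at which $\|c\|\ge\bar c$.

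In case (i), each point of $X$ admits a vector $v$ and a number $\theta<1$ that work in a neighborhood of that point. A finite cover of $X$ gives the claim.

In case (ii), $\|A^Tc\|/\|c\|$ is bounded away from zero on $X$. For $\|c_k\|\le\bar c$, the vector in (5.2) gives
$$
\|c_k\|^2=c_k^T(c_k+A_kv_k)-(A_k^Tc_k)^Tv_k\le\tfrac12\|c_k\|^2+\omega\|A_k^Tc_k\|\|c_k\|.
$$
Thus $\|A_k^Tc_k\|\gtrsim\|c_k\|$ for all $k$. For $c_k\ne0$ we have
$$
\chi_k^2\le1-\frac{\|A_k^Tc_k\|^2}{\|A_k\|^2\|c_k\|^2},\qquad\|v_k^C\|\le\frac{\|c_k\|^2}{\|A_k^Tc_k\|}.
$$
Hence $\bar\chi=\sup_k\chi_k<1$, so $\{\epsilon_k\}$ is bounded away from one and $\chi_k/\epsilon_k\le2\bar\chi/(1+\bar\chi)<1$. We may take $v_k=v_k^C$ when $\|c_k\|>\bar c$.

Finally, Lemma 4.5 bounds the steps without using Lipschitz continuity. Assumption 4.1(a) therefore holds on a sufficiently large ball. ∎

In case (ii), then, a bounded run satisfying Assumption 4.1(b) can fail only by reaching or approaching an infeasible stationary point, or by approaching a feasible point that violates the error bound. Some constraint qualification is unavoidable: the problem of minimizing $x$ subject to $x^2=0$ has consistent linearizations everywhere and no first-order optimal point.

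When the Jacobians have uniformly full rank, the multiplier assumption of [6] is redundant for every linear solver.

**Proposition 5.2.** *Suppose that Assumptions 4.1(a) and (b) hold, $\epsilon_k$ is constant, and the $A_k$ have full row rank with singular values bounded away from zero. Let the steps be arbitrary steps satisfying Test I or II. Then conclusions (i) and (ii) of Theorem 4.8 hold.*

*Proof.* For a step satisfying Test II, write $d=u+v$ with $Au=0$ and $v\in\operatorname{range}(A^T)$. Then $\|v\|\lesssim\|c\|$ and $(g+Wd)^Tu=\rho^Tu$, so
$$
g^Td+d^T(W+\nu A^TA)d\lesssim\|c\|(1+\|d\|).
$$
This bounds first $\|d\|$ and then $\pi_k^{trial}$ from above. Hence $\{\pi_k\}$ is eventually constant, Lemma 4.6 applies, and $d_k\to0$. Full rank gives $\|\lambda_{k+1}\|\lesssim1+\|G_{k+1}\|$, so (4.10) implies
$$
(1-C\|d_k\|)\|G_{k+1}\|\le q\|G_k\|+C.
$$
It follows that $\{G_k\}$ and $\{\lambda_k\}$ are bounded. Conclusion (ii) follows from (4.9) and (4.14) as before. ∎

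Without full rank, the choice of solver matters.

**Example 5.3.** Let $x=(u,w)\in\mathbb R^2$, $W_k=I$, $\epsilon_k\equiv\epsilon$, and
$$
f(x)=\sin u,\qquad c(x)=\sinh w\begin{bmatrix}\cos u\\ \sin u\end{bmatrix}.
$$
The feasible set is the line $w=0$, and the first-order optimal points are its points with $\cos u=0$. The columns of $A(x)$ are orthogonal, with norms $|\sinh w|$ and $\cosh w$. Thus the Jacobian has rank one on the feasible set and rank two elsewhere.

Assumptions 4.1(c) and (d) hold at every point with $\omega=1$. Indeed, take $v=(0,-\tanh w)$, for which $c+Av=0$, and obtain $\bar A$ by setting the first column of $A$ to zero. By (4.11), $\{c_k\}$ is bounded in any run, and hence so are $\{w_k\}$ and $\{A_k\}$. Lemma 4.5 bounds the steps, so Assumption 4.1(a) holds on a horizontal strip. Theorem 4.8 gives $w_k\to0$, $\cos u_k\to0$, and $d_k\to0$. *Algorithm A therefore converges to a first-order optimal point from every starting point.*

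Now solve (2.1) exactly instead, starting from $x_0=(0,1)$. While $w_k>0$, the unique primal step is $d_k=(0,-\tanh w_k)$, and Test II holds. Since $\tanh w<w$ for $w>0$, we have $u_k=0$ and $0<w_{k+1}<w_k$ for all $k$. The values
$$
\pi_k^{trial}=\frac{\tanh^2w_k}{2(1-\tau)\sinh w_k}
$$
are bounded, so Lemma 4.6 gives $w_k\to0$. *The exact method converges to $(0,0)$, which is not first-order optimal.* The second component of $\lambda_k+\delta_k$ equals $-1/\sinh w_k$ and diverges.

Step decomposition alone does not remove this difficulty. For $w>0$ the null space of $A$ is trivial, and both the Cauchy step and the exact trust region step for $\min_v\|c+Av\|$ have the form $(0,-s)$ with $0<s\le\tanh w$. A method that uses such normal steps, exact tangential steps, and steplengths at most one never changes $u$.

## 6. Final Remarks

We have shown that the inexact SQP method of [6], with MINRES started according to (3.2), converges under Assumptions 4.1. These allow rank-deficient Jacobians and impose no bound on the multipliers. The iteration bound $O(\epsilon_{opt}^{-2}+\epsilon_{feas}^{-1})$ has the order known for line search SQP methods under full rank [19], and counting the work of the linear solver adds only a logarithmic factor.

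The analysis assumes exact arithmetic and no preconditioner. It keeps a convexity condition on $W_k$, which [7, 8, 19] relax. It also assumes that $\{W_k\}$ is bounded, which is not automatic when $W_k$ is the exact Hessian of the Lagrangian. Finally, the starting vector is used in an essential way in Lemmas 4.3 and 4.5. Although $\zeta$ may be arbitrarily small, we do not know whether Theorem 4.8 holds when MINRES is always started from the zero step.
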